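\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.85in]{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{informal}[theorem]{Informal Theorem}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathcal{T}}

\title{Approximately Strategyproof Tournament Rules for Coalitions\\ of Every Size in the Probabilistic Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much a coalition of teams can raise its probability of winning a round-robin tournament by fixing the matches between its members. Suppose that matches are independent and that every match probability lies in $[1/2-\eps,1/2+\eps]$. Ding and Weinberg~\cite{DW21} showed that the best Condorcet-consistent rules hold the gain of a \emph{pair} of teams to exactly $\eps/3+2\eps^2/3$.

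We determine exactly when this guarantee extends to larger coalitions. There is an algebraic threshold $\eps^*\approx0.0892$ such that, for each $\eps\le\eps^*$, an explicit Condorcet-consistent rule holds coalitions of \emph{every size}, among any number of teams, to the same gain $\eps/3+2\eps^2/3$. For each $\eps\in(\eps^*,1/2]$, no Condorcet-consistent rule does so even for coalitions of size at most three. Our optimal rule depends on $\eps$, and we show that this cannot be avoided.

We also give a single rule which, for every $\eps$ and every coalition size, is within a factor of three of the bound for pairs. Our main tool is a family of (not necessarily monotone) rules under which a coalition's internal matches matter only through which member, if any, wins all of its own.
\end{abstract}

\section{Introduction}
A tournament rule receives the results of all matches among $n$ teams and selects a champion, possibly at random. A basic fairness requirement is \emph{Condorcet-consistency}: a team which wins every match must be selected. Any such rule sometimes rewards teams for fixing the matches between them~\cite{APT09,AK10}, so one asks how small the reward can be made. A rule is \emph{$k$-SNM-$\alpha$} if no set of at most $k$ teams can add more than $\alpha$ to its joint winning probability in this way.

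When all results are known in advance, the optimal $\alpha$ for pairs is $1/3$, and larger coalitions are provably more powerful: $\alpha\ge\frac{k-1}{2k-1}$~\cite{SSW17}. Ding and Weinberg~\cite{DW21} considered uncertain results. In their model matches are independent, and no team is favored in any match with probability above $1/2+\eps$. They proved that the optimal $\alpha$ for pairs is $\eps/3+2\eps^2/3$. It is attained by Randomized Death Match (RDM), which repeatedly eliminates the loser of a random match, and by Randomized Single Elimination Bracket (RSEB), a knockout with random seeding.

Their theorem concerns pairs only. For $k\ge3$ and $0<\eps<1/2$, the best bounds we know of are inherited from the deterministic case: $1/2$ for $k=3$~\cite{MSS24}, and $2/3$ for all $k$~\cite{SWZZ20}. These do not tend to zero with $\eps$.

\subsection{Our Results: Coalitions of Every Size}
How much stronger is a large coalition than a pair when matches are close? Our main result is that, against the right rule, it is no stronger at all. We also locate the exact point at which this stops being true, which is at odds of about $59$ to $41$.

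\begin{informal}[See Theorem~\ref{thm:main}]
Let matches be independent, with probabilities in $[1/2-\eps,1/2+\eps]$. If $\eps\le\eps^*\approx0.0892$, an explicit Condorcet-consistent rule (depending on $\eps$) is $k$-SNM-$(\eps/3+2\eps^2/3)$ for all $k$ simultaneously, which is optimal for every $k\ge2$. If $\eps^*<\eps\le1/2$, no Condorcet-consistent rule is $3$-SNM-$(\eps/3+2\eps^2/3)$.
\end{informal}

For pairs, one rule is optimal for every $\eps$. This is impossible for $k\ge3$: each fixed Condorcet-consistent rule, including RDM and RSEB, misses the optimum for all sufficiently small $\eps>0$ (Proposition~\ref{prop:oblivious}). Still, one fixed rule comes within a constant factor, on both sides of the threshold.

\begin{informal}[See Theorem~\ref{thm:warmup}]
In the same model, a single Condorcet-consistent rule is $k$-SNM-$(\eps+2\eps^2)$ for all $k$ and all $\eps$. For $\eps$ bounded away from $1/2$, it holds every coalition to a gain of $O(\eps/n)$ on $n$ teams.
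\end{informal}

By comparison, for any fixed $\eps\in(0,1/2)$, large coalitions can gain arbitrarily close to $1$ under RSEB (Proposition~\ref{prop:rseb}).

As in~\cite{DW21}, we optimize over all Condorcet-consistent rules. Unlike RDM and RSEB, our rules are not monotone: a team may benefit from losing to a team outside its coalition. Such deviations are not part of the $k$-SNM model.

\subsection{Technical Highlights}
In a knockout, a large coalition can steer its best members forward in every round, and these small advantages compound. We therefore do not use elimination. In our simplest rule, each team holds a share $1/n$ of the title. An undefeated team collects all the shares. If there is none, each team with exactly one loss hands its share to the team which beat it.

Under this rule, and the two-parameter family containing it, a coalition of size $k$ has only $k+1$ essentially different strategies: let one member beat all the others, or let nobody do so. Theorem~\ref{thm:framework} gives the value of each in closed form. When matches are fair, the chance of collecting all the shares is exactly offset by the risk of handing one over, so only terms of order $\eps$ remain.

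This family handles every $n\ge5$. The threshold comes from $n=4$, where we analyze the underlying linear program as a function of $\eps$. All calculations can be checked by hand.

\subsection{Further Related Work}
The model originates in~\cite{APT09,AK10}. Schneider, Schvartzman and Weinberg~\cite{SSW17} introduced the additive relaxation and its formulation as a linear program for fixed $n$. For deterministic tournaments, Dinev and Weinberg~\cite{DiW22} showed that RDM is $3$-SNM-$31/60$.

Giving special treatment to teams with few losses, and to the teams which beat them, is an idea of Mik\v{s}an\'ik, Schvartzman and Soukup~\cite{MSS24}. Ding, Li and Wang~\cite{DLW26} also pay a bonus to these ``blockers'', for pairwise manipulation of deterministic tournaments with partially transferable utility. We borrow this idea and the term. What we add is to charge the bonus to the blocked team, in an amount which cancels a coalition's expected gain.

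\subsection{Roadmap}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:rules} defines our rules, and Section~\ref{sec:framework} computes their manipulability. Section~\ref{sec:warmup} gives the bound for all $\eps$ as a warmup. Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:conclusion} lists open problems.

\section{Preliminaries}\label{sec:prelim}
\subsection{Tournament Rule Basics}
\begin{definition}[Tournament Rule]
A \emph{deterministic tournament} $T$ specifies the winner of each match among $n$ teams. A \emph{rule} $r$ assigns to each such $T$, for each $n$, a probability distribution $(r_i(T))_i$ over the teams. We write $r_S:=\sum_{i\in S}r_i$. The rule is \emph{Condorcet-consistent} if $r_i(T)=1$ whenever $i$ is undefeated, and \emph{anonymous} if it commutes with relabeling the teams.
\end{definition}

\subsection{Independent Probabilistic Tournaments}
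\begin{definition}[$\eps$-Bounded Tournament]
In an \emph{independent probabilistic tournament} $T$, team $i$ beats $j$ with probability $p_{ij}=1-p_{ji}$, independently across matches, and $r_S(T)$ denotes an expectation. The class $\T^\eps$ consists of those $T$, on any number of teams, with all $p_{ij}\in[1/2-\eps,1/2+\eps]$. We call $T$ \emph{strict} if every $p_{ij}$ is an endpoint of this interval.
\end{definition}

\begin{definition}[Manipulability]
The \emph{gain} $\alpha^r_S(T)$ of a coalition $S$ is the maximum of $r_S(T')-r_S(T)$ over all $T'$ obtained by resetting the probabilities of matches inside $S$ to arbitrary values in $[0,1]$. Let $\alpha_k^r(\T^\eps)$ be the supremum of $\alpha_S^r(T)$ over $T\in\T^\eps$ and $|S|\le k$. Let $\alpha_k(\T^\eps)$ be its infimum over Condorcet-consistent $r$.
\end{definition}

For a fixed manipulation, $r_S(T')-r_S(T)$ is affine in each $p_{ij}$. So, as observed in~\cite{DW21}, upper bounds need only be proved for strict $T$. \emph{We assume that $T$ is strict in all upper bounds.} Throughout,
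\[
\delta:=2\eps,\qquad p:=\frac{1+\delta}2,\qquad q:=\frac{1-\delta}2,\qquad s:=pq,\qquad \mu:=\frac{p\delta}3=\frac\eps3+\frac{2\eps^2}3 .
\]
We use two known results: $\alpha_2(\T^\eps)=\alpha_2^{\mathrm{RDM}}(\T^\eps)=\mu$ for all $\eps\in[0,1/2]$~\cite{DW21}, and $\alpha_3(\T^{1/2})\ge2/5$~\cite{SSW17}.

\begin{definition}[Leader]
A member of $S$ is its \emph{leader} if it beats all other members. We write $\lambda_i:=\prod_{l\in S\setminus\{i\}}p_{il}$ for the probability that $i$ is the leader. Teams not in $S$ are \emph{outsiders}.
\end{definition}

\begin{lemma}\label{lem:W}
Let $W_k:=\sum_{j=0}^{k-1}p^jq^{k-1-j}$, so that $W_1=W_2=1$, $W_3=1-s$ and $W_4=1-2s$. The sequence $W_k$ is nonincreasing. If $T$ is strict, $|S|=k\ge2$ and $1\in S$, then
\[
\lambda_1\ge q^{k-1},\qquad \sum_{i\in S}\lambda_i\le W_k,\qquad \sum_{i\in S\setminus\{1\}}\lambda_i\le pW_{k-1}.
\]
\end{lemma}
The short proof is in Appendix~\ref{app:prelim}.

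\section{Transfer Tournament Rules}\label{sec:rules}
If a team has exactly one loss, we say that it is \emph{blocked} by the team which beat it.

\begin{definition}[Transfer Rule]\label{def:transfer}
Let $n\ge3$, $0\le\tau\le\frac1{n-1}$ and $0\le\theta\le1+(n-3)\tau$. The \emph{transfer rule} with parameters $(\tau,\theta)$ selects an undefeated team if there is one. Otherwise, it selects team $i$ with probability
\[
\frac1n\Big(1+\tau\big(\text{wins of }i-\text{losses of }i\big)+\theta\big(\#\{\text{teams blocked by }i\}-\mathbf 1[i\text{ is blocked}]\big)\Big).
\]
We write $\gamma:=\tau+\theta-1$.
\end{definition}

These numbers sum to one, since every transfer is paid by one team to another. They are nonnegative: the expression in the large parentheses is at least $1+(n-3)\tau-\theta$ for a blocked team, and at least $1-(n-1)\tau$ for any other. Transfer rules are anonymous and Condorcet-consistent. For $n\le2$, Condorcet-consistency determines the rule and no coalition can gain.

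\section{Key Framework}\label{sec:framework}
Fix a coalition $S$ of size $k$, and let $O$ be the set of $m=n-k$ outsiders. We may assume $k\ge2$ and $m\ge1$, as otherwise the gain is zero. For $i\in S$ and $j\in O$, define
\[
P_{ij}:=\prod_{j'\in O\setminus\{j\}}p_{ij'},\qquad
z_{ij}:=\prod_{l\notin\{i,j\}}p_{jl},\qquad
X_i:=\sum_{l\in S\setminus\{i\}}\sum_{j'\in O}(2p_{lj'}-1).
\]
Thus $z_{ij}$ is the probability that $j$ beats all teams other than $i$, and $|X_i|\le(k-1)m\delta$. None of these quantities involves a match inside $S$.

\begin{theorem}\label{thm:framework}
For a transfer rule $r$, we have $n\,r_S(T)=C+\sum_{i\in S}\lambda_iH_i$, where $C$ does not depend on the matches inside $S$, and
\begin{equation}\label{eq:H}
H_i:=\sum_{j\in O}P_{ij}h_{ij},\qquad
h_{ij}:=\theta(2p_{ij}-1)(1-z_{ij})-p_{ij}\Big(\gamma+\frac{\tau X_i}m\Big).
\end{equation}
\end{theorem}
\begin{proof}
Condition on all matches which are not inside $S$. If an outsider is undefeated, then $r_S=0$ whatever $S$ does. Suppose otherwise. Let $Y$ be the number of wins minus the number of losses of $S$ against $O$. Let $Z$ be the number of outsiders blocked by members of $S$, and put $F:=k+\tau Y+\theta Z$.

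A member who is not the leader has a loss inside $S$, so it is neither undefeated nor blocked by an outsider. Transfers inside $S$ cancel. Hence $nr_S=F$ if there is no leader. If $i$ is the leader, then $nr_S$ equals $n$, $F-\theta$ or $F$, according as $i$ loses to zero, one or more outsiders.

We compute the expected excess over $F$ when $i$ is the leader. Conditioned on $i$ beating all outsiders, $Y$ has mean $m+X_i$ and $Z$ has mean $\sum_jz_{ij}$. The probability that $j$ is the only outsider to beat $i$, and that no outsider is undefeated, is $P_{ij}(1-p_{ij})(1-z_{ij})$. The expected excess is therefore
\[
\Big(\prod_{j\in O}p_{ij}\Big)\Big(m(1-\tau)-\tau X_i-\theta\sum_{j\in O}z_{ij}\Big)-\theta\sum_{j\in O}P_{ij}(1-p_{ij})(1-z_{ij}).
\]
Substituting $1-\tau=\theta-\gamma$ gives $H_i$. The theorem follows because the matches inside $S$ are independent of the rest.
\end{proof}

So it suffices to consider two manipulations. The coalition can \emph{crown} a member, say team $1$, by making it the leader. If $k\ge3$, it can also arrange to have \emph{no leader}. Multiplied by $n$, the respective gains are
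\begin{equation}\label{eq:two}
(1-\lambda_1)H_1-\sum_{i\ne1}\lambda_iH_i\qquad\text{and}\qquad-\sum_i\lambda_iH_i .
\end{equation}

For the optimal bounds we will have $\delta\le0.18$. In this range we use the following estimates freely:
\begin{gather*}
p\le0.59,\qquad q\ge0.41,\qquad 0.2419\le s\le\tfrac14,\\
W_3\le\min\{0.7581,\tfrac32p\},\qquad W_4\le\min\{0.5162,p\},\qquad W_5=pW_4+q^4\le0.65p.
\end{gather*}

\begin{corollary}\label{cor:bound}
Let $0<\delta\le0.18$ and $u,v\ge0$. Suppose that $h_{ij}\in[-v\delta/5,u\delta]$ whenever $p_{ij}=p$, and $h_{ij}\in[-v\delta,0]$ whenever $p_{ij}=q$. Put $\beta_1:=1$, $\beta_2:=2q$, $\beta_3:=3q/2$, and $\beta_m:=1/2$ for $m\ge4$. Then
\[
\frac{n\,\alpha_S^r(T)}{p\delta}\le\max\Big\{(1-q^{k-1})\,mp^{m-2}u+\beta_mvW_{k-1},\ \ \beta_mvW_k/p\Big\},
\]
and the second term may be omitted if $k=2$. In particular, the gain is at most $\mu$ if the right side is at most $n/3$.
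\end{corollary}
\begin{proof}
We have $-Qv\delta\le H_i\le mp^{m-1}u\delta$, where $Q:=\sum_{j:p_{ij}=q}P_{ij}+\frac15\sum_{j:p_{ij}=p}P_{ij}$. We claim that $Q\le\beta_m$. This is clear for $m=1$. For $m=2$, the possible values are $2q$, $p+q/5$ and $2p/5$. For $m=3$ they are $3q^2$, $2s+q^2/5$, $p^2+2s/5$ and $3p^2/5$. Each is at most $\beta_m$.

For larger $m$, let $Q^{(j)}$ be the same expression with outsider $j$ deleted. Then $(m-1)Q=\sum_jp_{ij}Q^{(j)}$, so inductively $Q\le\frac{mp}{m-1}\beta_{m-1}\le\frac12$. Now apply Lemma~\ref{lem:W} to~\eqref{eq:two}.
\end{proof}

\section{Warmup: One Rule for Every $\eps$}\label{sec:warmup}
\begin{theorem}\label{thm:warmup}
Let $r$ be the transfer rule with $(\tau,\theta)=(0,1)$. For all $\eps\in[0,1/2]$ and $k\ge2$,
\[
\mu\le\alpha_k(\T^\eps)\le\alpha_k^r(\T^\eps)\le3\mu=\eps+2\eps^2 .
\]
Moreover, if $\eps<1/2$ and $T\in\T^\eps$ has $n$ teams, then every coalition gains at most $\delta(1+1/q)/n$.
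\end{theorem}
\begin{proof}
The lower bound is the one for pairs. For the upper bounds, note that $h_{ij}=(2p_{ij}-1)(1-z_{ij})$, so $H_i\le\delta mp^{m-1}$. If $t\ge1$ of the $p_{ij}$ equal $q$, then $-H_i\le\delta tq^{t-1}\le\delta$. If none does, then $H_i\ge0$. By~\eqref{eq:two} and Lemma~\ref{lem:W},
\[
n\,\alpha_S^r(T)\le\delta\max\{mp^{m-1}+p,\ 1\}.
\]
The maximum is at most $3p$ if $m=1$, and at most $(m+1)p$ if $m\ge2$. In both cases it is at most $np$. It is also at most $1+1/q$, because $mp^{m-1}\le\sum_{j<m}p^j\le1/q$.
\end{proof}

RSEB has no comparable guarantee. The following is proved in Appendix~\ref{app:warmup}.

\begin{proposition}\label{prop:rseb}
For every $\eps\in(0,1/2)$, we have $\sup_k\alpha_k^{\mathrm{RSEB}}(\T^\eps)=1$.
\end{proposition}

\section{Optimal Bounds for Coalitions of Every Size}\label{sec:main}
The polynomial
\[
\varphi(\delta):=-3+22\delta-30\delta^2+8\delta^3-15\delta^4+2\delta^5
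\]
is increasing on $[0,1/4]$, and $\varphi(0.178)<0<\varphi(0.179)$. Let $\delta^*$ be its root in this interval, and let $\eps^*:=\delta^*/2\approx0.0892$.

\begin{theorem}\label{thm:main}
For every $\eps\in[0,\eps^*]$, there is an explicit, anonymous, Condorcet-consistent rule $r$ such that
\[
\alpha_k^r(\T^\eps)=\alpha_k(\T^\eps)=\tfrac13\eps+\tfrac23\eps^2\qquad\text{for all }k\ge2 .
\]
For every $\eps\in(\eps^*,1/2]$ and every $k\ge3$, we have $\alpha_k(\T^\eps)>\frac13\eps+\frac23\eps^2$.
\end{theorem}

For the first statement, it suffices to give a rule with all gains at most $\mu$ for each $n$ separately. For $n\le3$ only pairs can gain, and we use RDM. Proposition~\ref{prop:large} handles $n\ge5$, and Proposition~\ref{prop:four} handles $n=4$. The second statement is Proposition~\ref{prop:lower}.

\subsection{Five or More Teams}
\begin{proposition}\label{prop:large}
Let $\delta\le0.18$ and $n\ge5$. No coalition gains more than $\mu$ on $\T^\eps$ under the transfer rule with
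\[
(\tau,\theta)=\begin{cases}
\big(\frac14,\ \frac34+\frac75\delta+\delta^2\big)&n=5,\\[2pt]
\big(\frac34p\delta,\ 1+\frac94p\delta\big)&n\in\{6,7\},\\[2pt]
(0,1)&n\ge8.
\end{cases}
\]
\end{proposition}
\begin{proof}
These parameters satisfy the constraints of Definition~\ref{def:transfer}. If $\delta=0$, then every $H_i$ vanishes, so let $\delta>0$. The case $n=5$ needs finer estimates and is in Appendix~\ref{app:five}. For $n\ge8$, Corollary~\ref{cor:bound} applies with $u=v=1$.

For $n\in\{6,7\}$ we have $\gamma=3p\delta$, and $\gamma+\tau X_i/m$ lies between the positive numbers $\gamma(1\pm(k-1)\delta/4)$. Also $z_{ij}\le p^4$ and $\theta\ge1$. So if $p_{ij}=p$, then
\[
1-p^4-3p^2\Big(1+\frac{(k-1)\delta}4\Big)\ \le\ \frac{h_{ij}}\delta\ \le\ \theta-3p^2\Big(1-\frac{(k-1)\delta}4\Big)=\frac14+\frac{3\delta}4\big((k-1)p^2-q\big).
\]
This range lies in $[-0.31,0.34]$ for $k\le4$, and in $[-0.41,0.43]$ for $k\le6$. If $p_{ij}=q$, then
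\[
0\ \le\ -\frac{h_{ij}}\delta\ \le\ \theta+3s\Big(1+\frac{(k-1)\delta}4\Big)=\frac74+\delta\Big(\frac98+\frac{3\delta}8+\frac{3(k-1)s}4\Big).
\]
This is at most $2.14$ for $k\le6$. For $k\le4$, the last parenthesis is at most $\frac74-\frac{(1-3\delta)^2}{16}$, so the bound is at most $7p/2$. We may therefore take $(u,v)=(0.43,2.14)$ always, and $(u,v)=(0.34,7p/2)$ when $k\le4$.

The table bounds the two terms of Corollary~\ref{cor:bound}. It uses $mp^{m-2}\le2$ for $m\le2$, $3p\le1.77$, and $mp^{m-2}\le1.4$ for $m\ge4$. The factor $1-q^{k-1}$ is used only for $(n,m)=(6,2)$, where it is at most $0.932$.
\[
\begin{array}{c|c|c|c|c}
n&m&(u,v)&\text{first term}&\text{second term}\\\hline
\ge8&1,2&(1,1)&2+0.52&2\\
\ge8&\ge3&(1,1)&1.77+0.75&2\\\hline
7&1,2&(0.43,2.14)&0.86+1.11&2.14\\
7&3&(0.43,2.14)&0.77+1.22&1.61\\
7&4,5&(0.43,2.14)&0.61+1.07&2.14\\\hline
6&1&(0.43,2.14)&0.86+1.11&1.40\\
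6&2&(0.34,7p/2)&0.64+1.33&7/4\\
6&3&(0.34,7p/2)&0.61+1.32&63/32\\
6&4&(0.34,7p/2)&0.48+1.04&\text{not needed}
\end{array}
\]
Both terms are at most $n/3$ in every row.
\end{proof}

\subsection{Four Teams}\label{sec:four}
Up to relabeling, there are two tournaments on four teams with no undefeated team. An anonymous Condorcet-consistent rule is determined by its values on them.
\begin{itemize}
\item Three teams form a cycle and all beat the fourth. The three receive $y$ each, and the fourth receives $1-3y$.
\item The win counts are $(2,2,1,1)$. Of the two teams with two wins, the winner of their match receives $a$ and the loser $b$. Of the two teams with one win, the winner of their match receives $c$ and the loser $d$.
\end{itemize}
We use the coordinates $\xi,c,d\ge0$ and $\eta$, where
\[
y=\tfrac13-\xi,\qquad a=\tfrac23+\eta-d,\qquad b=\tfrac13-\eta-c .
\]
We first compute the gains under a general such rule, for any $\delta$.

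\paragraph{Pairs.} Let $S=\{1,2\}$. Suppose that teams $1$ and $2$ beat exactly the sets $U$ and $V$ of outsiders, respectively. Let $D(U,V)$ be the value of $r_S$ when $1$ beats $2$, minus its value when $2$ beats $1$. The gain is at most $p\,|\mathbb E D|$, with equality for a suitable $p_{12}\in\{p,q\}$. By anonymity, $D(V,U)=-D(U,V)$. When $3$ beats $4$, inspection gives
\begin{equation}\label{eq:D}
\begin{aligned}
D(34,\emptyset)&=b+c,& D(34,3)&=c+d,& D(34,4)&=1-2y,\\
D(3,\emptyset)&=1-2y-c-d,\quad& D(4,\emptyset)&=0,& D(3,4)&=a+c-b-d.
\end{aligned}
\end{equation}
In particular, if $p_{13}=p_{14}=p$ and $p_{23}=p_{24}=q$, then
\begin{equation}\label{eq:pair}
\mathbb E D=\delta\big[(1-2s)(b+c)+2s(1-2y)\big]=\delta\big[\tfrac13-(1-2s)\eta+4s\xi\big].
\end{equation}

\paragraph{Triples.} Let $S=\{1,2,3\}$, and let the outsider beat $i$ with probability $t_i$. The coalition wants to minimize the outsider's winning probability. If the results inside $S$ are transitive, in the order $1,2,3$, this probability is
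\[
t_1\big[t_2t_3+a\,t_2(1-t_3)+y(1-t_2)t_3+d(1-t_2)(1-t_3)\big].
\]
If they are cyclic, the outsider receives $1$, $b$, $c$ or $1-3y$ when it beats three, two, one or no members. Call member $i$ \emph{strong} if $t_i=q$ and \emph{weak} if $t_i=p$. All formulas below follow by substitution.

\emph{Exactly one strong member.} Measure the outsider's probability relative to the outcome in which the strong member wins both of its internal matches. It is higher by $B:=\delta(ap+dq)$ if that member loses both. It is higher by $A:=\delta(yp+dq)$ if that member is in the middle of a transitive order. In a cycle, it is lower by
\begin{align*}
\Delta&:=(a+y)pq^2+dq^3-b(p^3+2pq^2)-c(q^3+2p^2q)-(1-3y)pq^2\\
&\phantom{:}=-\mu+p(1-\delta+\delta^2)\eta-q^2\delta d+(1-3s)\delta c-4pq^2\xi .
\end{align*}
Suppose that the strong member loses each internal match with probability $p$. Then these three events have probabilities $p^2$, $s$ and $s$. Put
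\[
M:=p^2B+sA=\mu+p\delta\big[(p^2-q)(\tfrac13-d)+p^2\eta-s\xi\big].
\]
Forcing the reference outcome gains $G:=M-s\Delta$, and forcing a cycle gains $M+(1-s)\Delta$.

If $A\ge0$ and $B\ge\max\{A,-\Delta\}$, then the larger of these two is the maximum gain over all strict internal probabilities and all manipulations. Indeed, the best manipulation is then one of these two, and the above prior gives the outsider $p^2B+sA-s\Delta$. If both losing probabilities are $q$, the outsider gets $q^2B+sA-s\Delta$. If they are $p$ and $q$, the first event has probability $s$ and the other two have probabilities $s$ and $s+\delta^2$ in some order. The outsider then gets at most $(s+\delta^2)B+sA-s\Delta$, and $s+\delta^2\le p^2$.

\emph{Exactly one weak member.} Take as reference the outcome in which the weak member loses both internal matches. The same discussion applies, with wins and losses exchanged, and with
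\begin{gather*}
A':=\delta q(a-y),\qquad B':=\delta(aq+dp),\qquad M':=p^2B'+sA'=\delta(sa-sqy+p^3d),\\
\begin{aligned}
\Delta'&:=aq^3+yp^2q+dpq^2-b(q^3+2p^2q)-c(p^3+2pq^2)-(1-3y)p^2q\\
&\phantom{:}=-\tfrac13q\delta+q(1+\delta^2)\eta+q^2\delta d-(1-3s)\delta c-4p^2q\xi .
\end{aligned}
\end{gather*}
Put $G':=M'-s\Delta'$. Forcing the weak member into the middle of a transitive order gains $G'-A'$.

\emph{Three weak members.} The outsider's probability under a transitive outcome, minus its probability under a cycle, is
\[
\Gamma:=4ps\eta-s\delta d+3s\delta c-q(1-\delta+\delta^2)\xi .
\]
A strict prior is cyclic with probability $s$ or $1-3s$. So the gain is at most $(1-s)|\Gamma|$, and a gain of $(1-s)\Gamma$ is attainable. For \emph{three strong members}, the same holds for the quantity $\Gamma'$ obtained by replacing $(p,q,\delta)$ with $(q,p,-\delta)$.

\paragraph{Three identities.} Let
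\[
\rho:=\frac{1-3s}{3s(1-s)},\qquad \kappa:=\frac{2+\delta-10\delta^2+3\delta^3}{12p},\qquad \omega_0:=\frac{3p^2\delta}{2-3\delta}.
\]
(We use these three quantities only for $\delta\le2/5$.) Expanding gives
\begin{align}
\Delta-\frac{1-3s}{3s}\,\Gamma&=-\mu+\frac{p(2-3\delta)}3\,\eta-\big(q-\tfrac13\big)\delta d-\kappa\xi,\label{eq:elim}\\
G+G'-2\mu&=\big(\delta^2(1-s)-q^2\big)\eta+s(1-2\delta^2)\xi,\label{eq:sum}\\
p^2-q+\omega_0(1-\rho)&=\frac{\varphi(\delta)}{16q(2-3\delta)(1-s)}.\label{eq:phi}
\end{align}

\begin{proposition}\label{prop:four}
Let $\delta\le\delta^*$. No coalition gains more than $\mu$ on $\T^\eps$ under the four-team rule with
\[
\xi=d=0,\qquad \eta=\frac{(1-\rho)\delta}{2-3\delta},\qquad c=\frac p{3(1-3s)}\Big(1-3(1-\rho)\frac{1-\delta+\delta^2}{2-3\delta}\Big).
\]
\end{proposition}
\begin{proof}
For $\delta\le0.18$ we have $1-\rho\in[\frac12,\frac59]$ and $\frac{1-\delta+\delta^2}{2-3\delta}\in[\frac12,\frac35]$. Hence
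\[
\delta/4\le\eta\le0.381\delta<0.07,\qquad 0\le c<0.2,\qquad (1-3s)\delta c\le\mu/4 .
\]
In particular $b>0$, so the rule is well defined. The choice of $c$ makes $\Delta=0$. Then~\eqref{eq:elim} and the choice of $\eta$ give $(1-s)\Gamma=\mu$.

\medskip\noindent\textbf{Case One: three weak or three strong members.} We have $|\Gamma'|=|4qs\eta-3s\delta c|\le\Gamma$, so the gain is at most $\mu$.

\medskip\noindent\textbf{Case Two: a triple with one strong member.} Here $B\ge A\ge0=\Delta$, so the maximum gain is $M$. We have $M-\mu=\mu[p^2-q+\omega_0(1-\rho)]$. By~\eqref{eq:phi}, this is nonpositive for $\delta\le\delta^*$.

\medskip\noindent\textbf{Case Three: a triple with one weak member.} The bounds on $\eta$ and $c$ give $-\mu/2\le\Delta'\le0.19\mu$. Also $B'\ge A'\ge0$ and $B'\ge\frac23q\delta\ge\mu/2$. Since $M'=\mu(1-p^2+3q\eta)\le0.84\mu$, the gain is at most
\[
M'+\max\{-s\Delta',(1-s)\Delta'\}\le0.84\mu+0.15\mu\le\mu .
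\]

\noindent\textbf{Case Four: a pair.} We show that $|\mathbb ED|\le\delta/3$, by comparing the vectors $(p_{13},p_{14})$ and $(p_{23},p_{24})$. If they are equal, then $\mathbb ED=0$. If they are $(p,p)$ and $(q,q)$, use~\eqref{eq:pair}.

Suppose they are $(p,q)$ and $(q,p)$. Conditioned on $3$ beating $4$, the mean of $D$ is
\[
\delta\big[2s(\tfrac13-c)+(1-2s)(1-2b)\big],
\]
which has absolute value at most $\delta$. Conditioned on $4$ beating $3$, the sign is reversed. So $|\mathbb ED|\le\delta^2\le\delta/3$.

Finally, suppose they differ in one coordinate, say they are $(p,\sigma)$ and $(q,\sigma)$. Let $\bar D$ be the average of $D$ over the match between the outsiders. By~\eqref{eq:D}, $|\bar D(3,4)|\le\delta$, and all values of $\bar D$ lie in $[-\frac13,\frac13]$. By antisymmetry,
\[
\mathbb ED=\delta\big[\sigma^2\bar D(34,4)+(1-\sigma)^2\bar D(3,\emptyset)+\sigma(1-\sigma)\big(\bar D(34,\emptyset)+\bar D(3,4)\big)\big].
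\]
The bracket is a convex combination of such values.
\end{proof}

\subsection{Beyond the Threshold}
Suppose that some Condorcet-consistent rule on four teams holds all coalitions of size at most three to a gain of $\mu$, where $0<\delta<1$. Averaging over relabelings preserves these properties, so we may take the rule to be anonymous. The manipulations in Section~\ref{sec:four} then give
\begin{equation}\label{eq:nec}
G,\quad M+(1-s)\Delta,\quad G',\quad G'-A',\quad (1-s)\Gamma\ \ \le\ \ \mu,
\end{equation}
and~\eqref{eq:pair} gives
\begin{equation}\label{eq:nec2}
(1-2s)\eta\ge4s\xi\ge0 .
\end{equation}
We also record that, if $\eta=\xi=0$, then
\begin{equation}\label{eq:zero}
(G-\mu)/\delta=\big(\tfrac13-d\big)(p^3-s-sq^2)+s\big[\tfrac13(1-s)-c(1-3s)\big].
\end{equation}

\begin{proposition}\label{prop:lower}
If $\eps^*<\eps\le1/2$, then $\alpha_3(\T^\eps)>\mu$.
\end{proposition}
\begin{proof}
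For $\eps=1/2$ we have $\alpha_3(\T^{1/2})\ge2/5>\mu$. So let $\delta^*<\delta<1$. Rules on four teams form a compact set, and the maximum gain is continuous on it. It therefore suffices to derive a contradiction from~\eqref{eq:nec} and~\eqref{eq:nec2}.

The first two inequalities in~\eqref{eq:nec} imply $M-\omega\Delta\le\mu$ for every $\omega\in[0,s]$. Bounding $\Delta$ from above by~\eqref{eq:elim} and $(1-s)\Gamma\le\mu$, we get
\begin{equation}\label{eq:L}
\begin{aligned}
0\ \ge\ &\mu\big[p^2-q+\omega(1-\rho)\big]+\eta\big[p^3\delta-\tfrac13\omega p(2-3\delta)\big]\\
&+\delta d\big[p(q-p^2)+\omega(q-\tfrac13)\big]+\xi\big[\omega\kappa-ps\delta\big].
\end{aligned}
\end{equation}

\noindent\textbf{Case One: $\delta^*<\delta\le1/4$.} Here $\omega_0\le s$, and we take $\omega=\omega_0$. The first term of~\eqref{eq:L} is positive by~\eqref{eq:phi}. The coefficient of $\eta$ is zero. The coefficients of $d$ and $\xi$ are
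\[
\frac{s\delta(1-4\delta)}{2-3\delta}\ge0\qquad\text{and}\qquad p\delta\Big(\frac{2+\delta-10\delta^2+3\delta^3}{4(2-3\delta)}-s\Big)\ge p\delta\big(\tfrac14-s\big)\ge0 .
\]
This contradicts~\eqref{eq:L}.

\medskip
For the remaining cases we need a bound on $d$. Insert~\eqref{eq:sum} and $A'=q\delta(\frac13+\eta-d+\xi)$ into $G+G'-A'\le2\mu$, and divide by $q$. This gives
\begin{equation}\label{eq:d}
\delta\big(d-\tfrac13\big)\ \le\ p\eta-q\xi-\frac{\delta^2}q\big[(1-s)\eta-2s\xi\big]\ \le\ p\eta-q\xi,
\end{equation}
where the last step uses~\eqref{eq:nec2}.

\medskip\noindent\textbf{Case Two: $1/4<\delta\le2/5$.} With $\omega=s$, the right side of~\eqref{eq:L} equals
\[
\mu(\delta-s\rho)+\tfrac13(4\delta-1)\,p\,(p\eta-\delta d)+\tfrac16q(1-\delta-8\delta^2)\xi .
\]
By~\eqref{eq:d}, $p\eta-\delta d\ge q\xi-\delta/3$. So this is at least
\[
\frac\mu3\Big(1-\delta-\frac{1+3\delta^2}{3+\delta^2}\Big)+\frac{q\delta(1-2\delta)}3\,\xi .
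\]
The fraction inside the parentheses is below $1/2$, so the expression is positive, again contradicting~\eqref{eq:L}.

\medskip\noindent\textbf{Case Three: $2/5<\delta<1$.} The right side of~\eqref{eq:sum} is nonpositive by~\eqref{eq:nec}. Its coefficient of $\eta$ is increasing in $\delta$ and positive at $\delta=2/5$. If $\delta^2\le1/2$, this forces $\eta=0$. If $\delta^2>1/2$, the coefficient exceeds $1/4$, while $s(1-2\delta^2)\xi\ge-\eta/4$ by~\eqref{eq:nec2}, so again $\eta=0$. Then $\xi=0$ by~\eqref{eq:nec2}, and $d\le1/3$ by~\eqref{eq:d}. Also $c\le1/3$, because $b\ge0$. Since $p^3\ge s+sq^2$ for $p\ge0.7$, equation~\eqref{eq:zero} gives $G-\mu\ge\frac23\delta s^2>0$. This contradicts~\eqref{eq:nec}.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The same inequalities show that an optimal rule must depend on $\eps$.

\begin{proposition}\label{prop:oblivious}
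For every Condorcet-consistent rule $r$, we have $\alpha_3^r(\T^\eps)>\frac13\eps+\frac23\eps^2$ for all sufficiently small $\eps>0$.
\end{proposition}
\begin{proof}
Otherwise, one fixed tuple $(\eta,\xi,c,d)$ satisfies~\eqref{eq:nec} and~\eqref{eq:nec2} along a sequence of positive $\delta$ tending to $0$. Since $M$ and $\mu$ tend to $0$, so does $\Delta$, which means that $\eta=\xi$. The limit of~\eqref{eq:nec2} is $\eta\ge2\xi\ge0$. Hence $\eta=\xi=0$, and~\eqref{eq:sum} forces $G=\mu$ along the sequence. The right side of~\eqref{eq:zero} is a polynomial in $\delta$, so it vanishes identically. Evaluating at $\delta=1$ gives $d=1/3$. But then $1-s=3c(1-3s)$ for all $s$, which is impossible.
\end{proof}

\section{Conclusion and Open Problems}\label{sec:conclusion}
For independent matches, the optimal guarantee against pairs extends to all coalitions exactly when $\eps\le\eps^*$. For every $\eps$, larger coalitions cost at most a factor of three.

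Two questions stand out. First, what is $\alpha_k(\T^\eps)$ for $k\ge3$ above the threshold? We show only that it lies in $(\mu,3\mu]$. Second, can a monotone rule hold all coalitions to $\mu$ when $\eps$ is small? Our cancellation comes from penalizing a team for having exactly one loss, so this would require a different construction.

\appendix
\section{Omitted Proofs}
\subsection{Omitted Proofs from Section~\ref{sec:prelim}}\label{app:prelim}
\begin{proof}[Proof of Lemma~\ref{lem:W}]
All claims are immediate if $q=0$, so let $q>0$. Since $W_k\ge q^{k-1}$, we have $W_{k+1}=pW_k+q^k\le W_k$. Let $x_i$ be the number of internal matches which $i$ wins with probability $p$ (if $p=q$, assign each match to one of its two teams). Then $\lambda_i=p^{x_i}q^{k-1-x_i}\ge q^{k-1}$.

Any $t$ members play $(k-1)+\dots+(k-t)$ internal matches in total. So $(x_i)$ is majorized by $(k-1,\dots,1,0)$. As $x\mapsto p^xq^{k-1-x}$ is convex, Karamata's inequality gives $\sum_i\lambda_i\le W_k$. Finally, for $i\ne1$, $\lambda_i$ is at most $p$ times the probability that $i$ leads $S\setminus\{1\}$.
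\end{proof}

\subsection{Omitted Proofs from Section~\ref{sec:warmup}}\label{app:warmup}
\begin{proof}[Proof of Proposition~\ref{prop:rseb}]
Let $L:=\log_2(1+\delta)\in(0,1)$. Fix constants with $L<a<a'<1$ and $a'L<b<L$, then fix a sufficiently small $\nu>0$, and let $n=2^h\to\infty$. Independently label each team \emph{strong} with probability $n^{-a}$, \emph{outsider} with probability $n^{-b}$, and \emph{weak} otherwise. Strong teams beat outsiders, and outsiders beat weak teams, with probability $p$. All other matches are fair. The coalition consists of the strong and weak teams.

Let $g_t,f_t,w_t$ be the probabilities that the winner of a sub-bracket of height $t$ is strong, an outsider, or weak. Disjoint sub-brackets are independent. Without manipulation,
\[
g_{t+1}=g_t(1+\delta f_t),\qquad f_{t+1}=f_t\big(1+\delta(w_t-g_t)\big).
\]
Thus $g_t\le n^{L-a}=o(1)$ for all $t\le h$, and $f_{t+1}\ge f_t(1+\delta(1-f_t)-o(1))$. Since $b<L$ and $\nu$ is small, $f_t$ exceeds $\nu$ within $(1-\Omega(1))h$ rounds. It exceeds $1-\nu$ after $O(1)$ more rounds, and stays above $1-2\nu$ from then on.

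Now let weak teams always lose to strong teams. The recursion for $f_t$ is unchanged, and $g_{t+1}=g_t(1+w_t+\delta f_t)\ge g_t$. For $t\le a'h$ we have $f_t\le n^{a'L-b}=o(1)$, so $g_{t+1}\ge g_t(2-g_t-o(1))$. Since $a<a'$, the same reasoning gives $g_h\ge1-\nu$. The expected gain is at least $1-3\nu$, so some labeling gains at least this much.
\end{proof}

\subsection{Omitted Proofs from Section~\ref{sec:main}}\label{app:five}
\begin{proof}[Proof of Proposition~\ref{prop:large} for $n=5$]
Here $0<\delta\le0.18$, $\tau=1/4$, $\gamma=1.4\delta+\delta^2$ and $\theta=3/4+\gamma$. We will use
\[
\theta\le1.0344,\qquad \theta p^2<\tfrac12,\qquad \theta p\delta<0.11,\qquad q\gamma\le0.7\delta,\qquad z_{ij}\le p^3<0.21 .
\]
We must bound the quantities in~\eqref{eq:two} by $5\mu=\frac53p\delta=\frac56\delta(1+\delta)$.

\medskip\noindent\textbf{Case One: $k=2$.} We have $|\tau X_i/m|\le\delta/4$. If $p_{ij}=p$, then
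\[
-0.28\le0.79\theta-p(1.65+\delta)\le h_{ij}/\delta\le\theta-p(1.15+\delta)=0.175+0.325\delta+0.5\delta^2\le\tfrac14 .
\]
If $p_{ij}=q$, then $0\le-h_{ij}/\delta\le\theta+q(1.65+\delta)=1.575+1.075\delta+0.5\delta^2\le1.8$. Corollary~\ref{cor:bound} with $(u,v)=(1/4,1.8)$ gives the bound $\frac34p^2+1.35<\frac53$.

\medskip\noindent\textbf{The worst instance for crowning, when $k\in\{3,4\}$.} Each $H_i$ is affine in each probability $p_{lj}$ with $l\in S$ and $j\in O$. We bound its slopes at strict tournaments. For $k=4$,
\[
\frac{\partial H_i}{\partial p_{ij}}=2\theta(1-z_{ij})-\gamma-\frac{X_i}4\ge1.5\cdot0.79-0.29-0.14>0 .
\]
For $k=3$, with $O=\{j,j'\}$,
\begin{align*}
\frac{\partial H_i}{\partial p_{ij}}&=p_{ij'}\Big(\frac32-\frac{X_i}4-2\theta z_{ij}\Big)+\theta(2p_{ij'}-1)(1-z_{ij'})\ \ge\ q\Big(\frac32-\delta-2\theta p^3\Big)-\theta\delta\\
&\ge\frac{21}{32}-2.3625\delta-1.375\delta^2-1.25\delta^3\ \ge\ a_0:=\frac58-\frac52\delta>0 .
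\end{align*}
The second inequality uses $2qp^3\le(1+2\delta)/8$. The third holds at $\delta=0$ and $\delta=0.18$, and in between by concavity. For both values of $k$, and $l\in S\setminus\{i\}$,
\begin{equation}\label{eq:cross}
\frac{\partial H_i}{\partial p_{lj}}=-P_{ij}\Big(\frac{p_{ij}}2-\theta(2p_{ij}-1)\frac{z_{ij}}{p_{jl}}\Big).
\end{equation}
Since $z_{ij}/p_{jl}\le p^2$, the parenthesis lies in $(0,p/2]$. It is at least $0.39p$ when $p_{ij}=p$.

Let $\Phi:=(1-\lambda_1)H_1-\sum_{i\ne1}\lambda_iH_i$. By these signs, $\Phi$ is increasing in each $p_{1j}$ with $j\in O$, so we may set all of these to $p$. Then, for $l\ne1$,
\[
\frac{\partial\Phi}{\partial p_{lj}}\le-0.39p^m(1-\lambda_1)+\frac{p^m}2\sum_{i\ne1,l}\lambda_i\le0 .
\]
The last step uses $\sum_{i\ne1,l}\lambda_i\le p(1-\lambda_1)$. This holds because the events that $i$ leads $S\setminus\{l\}$ are disjoint, and for $i\ne1$ each prevents team $1$ from leading $S$. So $\Phi$ is largest when team $1$ beats each outsider with probability $p$, and all other members do so with probability $q$. We assume this in Cases Two and Four.

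\medskip\noindent\textbf{Case Two: $k=3$, crowning.} From~\eqref{eq:H},
\[
H_1=p\big[\theta\delta(2-p^2)-p(2\gamma-\delta)\big],\qquad H_2=H_3=-q\big[\theta\delta(2-s)+2q\gamma\big].
\]
Here $H_2\le0$, and $H_1\ge0$ because $1.65\theta\ge p(1.8+2\delta)$. Lemma~\ref{lem:W} gives $\Phi\le p[(1+q)H_1-H_2]$. Expanding,
\[
16\Big[\frac53\delta-(1+q)H_1+H_2\Big]=\delta\Big(\frac1{60}-\frac\delta{10}+10.8\delta^2\Big)+\delta^4\big(16.7+10.05\delta+0.6\delta^2-\delta^3\big).
\]
The quadratic has negative discriminant, so the right side is positive. Hence $\Phi\le\frac53p\delta$.

\medskip\noindent\textbf{Case Three: $k=3$, no leader.} If all six probabilities $p_{ij}$ with $i\in S$, $j\in O$ equal $q$, then each $-H_i$ equals
\[
K:=q\big[\theta\delta(2-p^2)+q(2\gamma-\delta)\big]=\frac{q\delta}4\big(8.85+8.7\delta-0.55\delta^2-3.4\delta^3-\delta^4\big)\le\frac{8.85}8\,\delta(1-\delta^2).
\]
Since $W_3=(3+\delta^2)/4$, we get $KW_3\le0.83\delta<\frac56\delta$.

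In general, let $n_i\le2$ be the number of outsiders $j$ with $p_{ij}=p$. To bound $H_i$, start from the instance above. First raise the probabilities of the other members. By~\eqref{eq:cross}, each step lowers $H_i$ by at most $\delta qp/2\le\delta/8$. Then raise those of $i$, where each step adds at least $a_0\delta$. This gives $-H_i\le K-a_0\delta n_i+\frac\delta8\sum_{l\ne i}n_l$, and so
\[
-\sum_i\lambda_iH_i\le\frac56\delta+\delta\sum_in_iE_i,\qquad\text{where } E_i:=\frac18\sum_{l\ne i}\lambda_l-a_0\lambda_i .
\]
The vector $(\lambda_i)$ is either $(s,s,s)$ or a permutation of $(q^2,s,p^2)$. In the first case each $E_i=s(\frac52\delta-\frac38)\le\delta/8$. In the second, the three values are
\begin{align*}
p/8-a_0q^2&\le0.07375-0.1681a_0\le\delta/4,\\
(1-2s)/8-a_0s&\le0.0646-0.2419a_0\le\delta/6,\\
q/8-a_0p^2&=-(3-8\delta-35\delta^2-20\delta^3)/32\le0 .
\end{align*}
Either way $\sum_in_iE_i\le\frac56\delta$, which gives the required bound $\frac56\delta(1+\delta)$.

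\medskip\noindent\textbf{Case Four: $k=4$, crowning.} Using $p^3\ge(1+3\delta)/8$ and $p^2q\ge1/8$ in~\eqref{eq:H}, we get
\begin{align*}
H_1/\delta&=\theta(1-p^3)-p(0.65+\delta)\le0.332+0.12\delta,\\
-H_i/\delta&=\theta(1-p^2q)+q(1.15+\delta)\le1.232+1.22\delta\qquad(i\ne1).
\end{align*}
Also $(1-q^3)/p=1+q+q^2\le1.75-0.95\delta$. By Lemma~\ref{lem:W},
\[
\frac\Phi{p\delta}\le(1.75-0.95\delta)(0.332+0.12\delta)+0.7581(1.232+1.22\delta)\le1.515+0.82\delta<\frac53 .
\]

\noindent\textbf{Case Five: $k=4$, no leader.} Call a member strong if it beats the outsider with probability $p$, and weak otherwise. Let $t$ members be strong. By~\eqref{eq:H},
\[
-H_i/\delta\le\begin{cases}
p(2.15+\delta)-0.79\theta\le0.8&\text{if $i$ is strong},\\
\theta+0.7+q(2t-3)/4&\text{if $i$ is weak}.
\end{cases}
\]
If $t\le2$, every $-H_i/\delta$ is at most $\theta+0.825\le1.575+1.58\delta$. Therefore
\[
-\sum_i\lambda_iH_i\le0.5162\,\delta(1.575+1.58\delta)\le\tfrac56\delta(1+\delta).
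\]
If $t\ge3$, there is at most one weak member. It has $-H_i\le2.11\delta$ and $\lambda_i\le p^3$. Therefore
\[
-\sum_i\lambda_iH_i\le\delta\,(0.8W_4+1.31p^3)\le0.69\delta<\tfrac56\delta .
\]
This covers all coalition sizes and both manipulations.
\end{proof}

\end{document}
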